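\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\proofof}[1]{\begin{flushleft}\textbf{Proof of #1}\end{flushleft}}

\title{\textbf{Improving the Maximum Residual Down Procedure at No Cost in Type I Error: Two-Sided Testing of Three or More Normal Means with Connected Covariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider simultaneous testing of $n$ normal means with a known positive-definite covariance matrix. The Maximum Residual Down (MRD) procedure and its locally adaptive variants are admissible under vector loss. Their admissibility under total misclassification loss was left open by Ghosh and Chakrabarti (2026). We settle this question for two-sided MRD with arbitrary positive cutoffs and any connected covariance, that is, whenever the observations do not split into two independent groups. The procedure is admissible if and only if $n\le2$. For $n\ge3$ we construct a procedure with exactly the same type I error probability for every hypothesis and strictly more expected true discoveries at every nonzero mean vector. This extends to adaptive scores under two regularity conditions. If the last two MRD cutoffs satisfy $C_n\le C_{n-1}<\sqrt3\,C_n$, the set of false rejections can be given exactly the same distribution as under MRD, so the familywise error rate is also unchanged. These improvements come from a general geometric criterion for inadmissibility. We also prove that one-sided MRD is inadmissible under total loss when the precision matrix has no zero entry and $C_2\ne C_3$, for $n\ge3$ with point nulls and for $n\ge4$ with composite nulls.
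\end{abstract}

\section{Introduction}\label{sec:intro}

Large testing problems usually involve dependent statistics, and a procedure for such a problem can be judged in two ways. One can ask whether it controls an error rate, such as the familywise error rate (FWER) or the false discovery rate (FDR) \citep{Holm1979,BH1995}. One can also follow \citet{Lehmann1957}, attach a loss to every wrong decision, and ask whether another procedure has uniformly smaller risk. The second question is our subject. It differs from admissibility within a class of valid procedures, as studied by \citet{GHS2021} and \citet{SunWang2026}.

\citet{CS2005a,CS2005b,CS2008} showed that familiar stepwise procedures are inadmissible in several normal models. Under correlation, the tests that they induce for individual hypotheses can violate the interval condition of \citet{MT1967}. The Maximum Residual Down (MRD) procedure of \citet{CSX2009} avoids this defect. It ranks hypotheses by conditional residuals, which it recomputes after each rejection. It is admissible under the vector of individual $0$--$1$ losses, so none of its individual tests can be improved.

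\citet{GC2026a} extended this theorem to all procedures that rank hypotheses by increasing, history-dependent scores of the residuals. Their class contains the Bayesian Step-Down procedure \citep{GC2015} and the MRD--GBS procedure \citep{GC2026b}. They also proved that every member is a limit of Bayes rules under total loss, the number of wrong decisions. They left open whether these procedures are admissible under total loss, which is the criterion commonly used to compare them numerically. The closest positive result is that of \citet[Theorem~5.3]{CS2005a}, for two independent means and one-sided composite nulls.

We answer the question for two-sided MRD under every connected covariance. It is admissible for $n\le2$ and inadmissible for $n\ge3$, whatever its cutoffs. The inadmissibility also holds for adaptive scores under two regularity conditions. Some condition is needed, since the class of \citet{GC2026a} contains admissible fixed-order procedures in every dimension.

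The inadmissibility takes a strong form. One might expect an improvement under total loss to trade type I errors against type II errors, but no such trade is needed. We construct a procedure in which every hypothesis has exactly the same type I error probability as before, at every parameter value, while the expected number of true discoveries is strictly larger at every nonzero mean. Thus no single power function can be improved, but their sum can. If the last two MRD cutoffs satisfy $C_n\le C_{n-1}<\sqrt3\,C_n$, we can even keep the whole distribution of the set of false rejections. The improvement then leaves the FWER, every $k$-FWER and the expected number of false rejections unchanged. Dependence is essential here: for independent observations, MRD has no improvement with the same type I error probabilities.

These results follow from a criterion that does not refer to MRD. It concerns how a procedure behaves when some signals are very strong. Suppose that the remaining tests then follow one linear rule on part of the sample space and depart from it elsewhere. If this happens in enough directions, the procedure is inadmissible. The criterion gives a necessary condition for the admissibility of exchangeable procedures, and it also applies to the lasso. A variant shows that one-sided MRD is inadmissible when the precision matrix has no zero entry and $C_2\neq C_3$, from dimension three for point nulls and from dimension four for composite nulls.

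The role of analyticity in the proof recalls the theory of estimation, where admissible estimators of a normal mean are generalized Bayes and hence smooth \citep{Brown1971}. Admissible tests need not have smooth boundaries, so a different argument is required. Our bivariate admissibility proof uses the method of distant alternatives of \citet{Birnbaum1955} and \citet{Stein1956}, together with affine functions modeled on the path encoding of \citet{GC2026a}.

Section~\ref{sec:form} sets out the problem. Section~\ref{sec:crit} gives the general criterion. Sections~\ref{sec:two} and~\ref{sec:one} treat two-sided and one-sided testing, and Section~\ref{sec:disc} describes what remains open. The proofs are in the Appendix.

\section{Problem Formulation and Residual-Based Step-Down Procedures}\label{sec:form}

Let $X\sim N_n(\theta,\Sigma)$, where $\Sigma=(\sigma_{jk})$ is known and positive definite, and put $\Omega=(\omega_{jk})=\Sigma^{-1}$. Until Section~\ref{sec:one} we test
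\[
H_{0k}:\theta_k=0\quad\text{against}\quad H_{Ak}:\theta_k\ne0,\qquad k=1,\dots,n.
\]
The \emph{covariance graph} joins $j\ne k$ when $\sigma_{jk}\ne0$. We call $\Sigma$ \emph{connected} if this graph is connected.

We regard procedures as functions of $Y=\Omega X$ and write $x=\Sigma y$. If $p$ is the density of $Y$ at $\theta=0$, its density at $\theta$ is $p(y)\exp(\theta\T y-\theta\T\Omega\theta/2)$. A procedure $\Phi$ selects a possibly randomized set of rejections, and $\phi_k(y)$ is the probability that it rejects $H_{0k}$. Identities between tests are understood almost everywhere, so ties are ignored. The risk under total loss is
\[
R(\Phi,\theta)=\sum_{k:\theta_k=0}\E_\theta\phi_k+\sum_{k:\theta_k\ne0}\E_\theta(1-\phi_k).
\]
Admissibility refers to this risk unless stated otherwise.

We say that $\Phi^*$ is a \emph{strict improvement} of $\Phi$ if $R(\Phi^*,\theta)\le R(\Phi,\theta)$ for all $\theta$, with strict inequality for all $\theta\ne0$. It is \emph{size-preserving} if $\E_\theta\phi_k^*=\E_\theta\phi_k$ whenever $\theta_k=0$. It is \emph{law-preserving} if, at every $\theta$, the set of falsely rejected hypotheses has the same distribution under $\Phi^*$ as under $\Phi$. A law-preserving improvement is size-preserving. A size-preserving strict improvement has more expected true discoveries at every $\theta\neq0$, and so dominates $\Phi$ for every ratio of the costs of the two kinds of error.

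For a nonempty set $A$ of active indices, define
\begin{equation}\label{eq:MA}
M_Ay=\Sigma_{AA}^{-1}x_A=y_A-\Omega_{AA^c}\Omega_{A^cA^c}^{-1}y_{A^c}.
\end{equation}
The residual $U_j^A$ is the $j$th coordinate of $M_AY$ divided by its standard deviation. It is the standardized residual of $X_j$ given the other active observations. Let $r^A_{jk}$ be the correlation of $U^A_j$ and $U^A_k$. We use two consequences of \eqref{eq:MA}:
\begin{equation}\label{eq:facts}
U_k^A=r^A_{jk}U_j^A\ \text{ and }\ U_j^A>0\ \text{ at }x=e_j,
\qquad
U_k^{A\setminus\{l\}}=\frac{U_k^A-r^A_{kl}U_l^A}{\sqrt{1-(r^A_{kl})^2}} .
\end{equation}

The procedures of \citet{GC2026a} have positive cutoffs $C_1,\dots,C_n$ and strictly increasing score functions $h_j^\pi$. Here $\pi$ is the ordered list of earlier rejections. At stage $t$, with history $\pi$ and active set $A$, the procedure finds the largest score $h_j^\pi(|U_j^A|)$ with $j\in A$. If this score exceeds $C_t$, it rejects $H_{0j}$ and continues. Otherwise it stops and accepts the active hypotheses. MRD is the case $h_j^\pi(u)=u$. We do not require the cutoffs to be monotone.

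We call such a procedure \emph{regular} if the following hold at every history.
\begin{itemize}
\item[(R1)] For each active $j$ there is $c_j^\pi\in(0,\infty)$ such that $h_j^\pi(u)<C_t$ for $u<c_j^\pi$ and $h_j^\pi(u)>C_t$ for $u>c_j^\pi$.
\item[(R2)] For distinct active $j,k$ there is $\lambda>|r^A_{jk}|$ such that $h_j^\pi(u)>h_k^\pi(\lambda u)$ for all large $u$.
\end{itemize}
Condition (R1) says that each score crosses the cutoff. By \eqref{eq:facts}, (R2) ensures that a single very strong signal is ranked first. It holds whenever the active indices share a score function, so MRD is regular. Posterior odds under a normal alternative have the form $a_j\exp(\gamma_ju^2)$. Such scores are regular if $a_j<C_t$ and $\gamma_j>\gamma_k(r^A_{jk})^2$ at every history.

\section{A General Criterion for Inadmissibility}\label{sec:crit}

Let $\Phi$ be any nonrandomized procedure. A function $f_k$ is \emph{feasible} for $\phi_k$ if $f_k\ge0$ where $\phi_k=0$ and $f_k\le0$ where $\phi_k=1$. A \emph{perturbation} is a vector $f=(f_1,\dots,f_n)$ of feasible functions such that each $|f_k|/p$ is bounded. Its \emph{gain} is
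\[
G_f(\theta)=\sum_k\iota_k(\theta)\hat f_k(\theta),\qquad \hat f_k(\theta)=\int f_k(y)e^{\theta\T y}\,dy,
\]
where $\iota_k(\theta)=1$ if $H_{0k}$ is false and $\iota_k(\theta)=-1$ if it is true.

Choose $\delta_0>0$ with $\delta_0\sum_k|f_k|\le p$. Let $\Phi^*$ reverse the $k$th decision of $\Phi$, and no other, with probability $\delta_0|f_k(y)|/p(y)$, for $k=1,\dots,n$. With the remaining probability it follows $\Phi$. Then $\phi_k^*=\phi_k+\delta_0f_k/p$, and
\begin{equation}\label{eq:gain}
R(\Phi,\theta)-R(\Phi^*,\theta)=\delta_0\,e^{-\theta\T\Omega\theta/2}\,G_f(\theta).
\end{equation}
We call $f_k$ \emph{balanced} if it integrates to zero along almost every line parallel to the $k$th axis. It is \emph{cleanly balanced} if the same is true of its restriction to each level set of the other decisions $\phi_{-k}$. All these properties are preserved by positive linear combinations.

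The criterion uses the limiting form of $\Phi$ along rays. Let $A$ be a nonempty proper subset of $\{1,\dots,n\}$. Let $M:\R^n\to\R^A$ be linear with $Me_k=e_k$ for $k\in A$, and let $Md=0$. We say that $\Phi$ \emph{reduces along $d$} to a rule $\varphi:\R^A\to\{0,1\}^A$ if, for every compact set of points $y$ and all sufficiently large $t$,
\[
\phi_k(y+td)=\varphi_k(My)\qquad(k\in A),
\]
while the decisions outside $A$ at $y+td$ depend on neither $y$ nor $t$.

Fix $k\in A$. For $z\in\R^A$ and a vector $\kappa$, write $v=z_{-k}$ and $w=z_k-\kappa\T v$. The set $\{\alpha\le w\le\beta\}$, with $\alpha<\beta$ finite, is a \emph{strip of $\varphi_k$} if there is a nonempty open set $V$ such that, for $v\in V$, the test $\varphi_k$ accepts exactly on this set. Let $E_+$ be the set of accepted points outside the strip, and $E_-$ the set of rejected points inside it. We distinguish three cases of increasing strength.
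\begin{itemize}
\item $\varphi_k$ \emph{leaves} the strip if $E_+\cup E_-$ has positive measure.
\item It \emph{crosses} the strip if, for a set of $v$ of positive measure, the sections of $E_+$ and $E_-$ at $v$ both have positive length.
\item It \emph{crosses cleanly} if this remains true after $E_+$ and $E_-$ are intersected with a single level set of $\varphi_{-k}$, and if $\varphi_{-k}$ is constant on $\{\alpha-\delta\le w\le\beta+\delta,\ v\in V\}$ for some $\delta>0$.
\end{itemize}
A \emph{channel} is a reduction $(A,M,d)$ in which every $\varphi_k$, $k\in A$, leaves one of its strips. The channel is \emph{crossing} if every $\varphi_k$ crosses one of its strips, and \emph{clean} if every $\varphi_k$ crosses one cleanly.

Over $V$ we can move small amounts of rejection probability across the edges of the strip in either direction. By polynomial extrapolation, these changes can imitate changes on the continuation of the strip beyond $V$. There the strip and the actual test disagree, and the disagreement can be turned into a gain. The first lemma quantifies this.

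\begin{lem}\label{lem:local}
Suppose that $\varphi_k$ leaves one of its strips. There are positive constants $c,K,L,B$ and functions $f^N$ on $\R^A$, $N=2,3,\dots$, which are feasible for $\varphi_k$, are supported in a common compact set, and satisfy $\|f^N\|_\infty\le KB^N$ and
\begin{equation}\label{eq:local}
\iota_k(\theta)\hat f^N(\theta)\ge c\,\theta_k^2e^{-L|\theta|}-Ke^{-N}|\theta|^2e^{L|\theta|}\qquad(\theta\in\R^A).
\end{equation}
If $\varphi_k$ crosses the strip, they can be chosen balanced. If it crosses cleanly, they can be chosen cleanly balanced.
\end{lem}
\begin{proof}See Appendix.\end{proof}

For fixed $N$, the bound \eqref{eq:local} is negative at large $\theta$. This cannot be avoided, since $\varphi$ may be admissible. In a channel, however, we can use the lemma at successive points of the ray, with $N$ increasing along it. The gains then grow faster than any exponential in the direction of the ray.

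\begin{lem}\label{lem:channel}
Let $(A,M,d)$ be a channel, and put $\tau=\theta\T d$ and $\tau_+=\max(\tau,0)$. There are $c,L>0$ such that, for every sufficiently large $b$ and every $\varepsilon>0$, some perturbation $F$ satisfies
\begin{equation}\label{eq:channel}
G_F(\theta)\ge|\theta_A|^2e^{b\tau}\Big\{c\,e^{c\tau_+^2-L|\theta|}-\varepsilon e^{L|\theta|}\Big\}\qquad(\theta\in\R^n).
\end{equation}
It can be chosen balanced for a crossing channel, and cleanly balanced for a clean channel.
\end{lem}
\begin{proof}See Appendix.\end{proof}

If the rays point in enough directions, the gain from one channel covers the losses from all the others.

\begin{thm}\label{thm:criterion}
Suppose that a nonrandomized procedure $\Phi$ has a finite family of channels such that, for every $\theta\ne0$,
\begin{equation}\label{eq:span}
\theta_A\ne0\ \text{ and }\ \theta\T d>0\quad\text{for some channel $(A,M,d)$ in the family.}
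\end{equation}
Then $\Phi$ has a strict improvement. It can be chosen size-preserving if all the channels are crossing, and law-preserving if all are clean.

The same conclusions hold if \eqref{eq:span} fails only on a line $\R u$, provided that $u$ has no zero coordinate and the following holds. For some $A=\{k\}$, $M$ and $d$ with $u\T d\ne0$, the procedure reduces along both $d$ and $-d$ to tests that accept on bounded intervals of positive length.
\end{thm}
\begin{proof}See Appendix.\end{proof}

The departure from a strip may be arbitrarily irregular. The theorem therefore gives a necessary condition for admissibility in a large class: once one signal is very strong, the other hypotheses must be tested by a single-step rule.

\begin{cor}\label{cor:exch}
Let $n\ge3$, and let $\Sigma$ be intraclass with nonzero correlation. Let $\Phi$ be nonrandomized and permutation equivariant, with $\Phi(-y)=\Phi(y)$. Suppose that it reduces along $\Omega e_n$ to a rule $\varphi$, with $A=\{1,\dots,n-1\}$ and $M=M_A$, and that $\{|x_1|\le c\}$ is a strip of $\varphi_1$. If $\Phi$ is admissible, then $\varphi_k=\one\{|x_k|>c\}$ for every $k\in A$.
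\end{cor}
\begin{proof}See Appendix.\end{proof}

\section{Residual-Based Step-Down Procedures for Two-Sided Testing}\label{sec:two}

\subsection{Inadmissibility from dimension three}

When all but two signals are strong, a residual procedure reduces to its last two stages. It tests one remaining hypothesis by a conditional residual if the other residual is small, and by the marginal statistic if the other residual is large. For a correlated pair these two rules are not parallel, and this produces a crossing.

\begin{lem}\label{lem:reduce}
Let $\Phi$ be regular, let $n\ge3$, and let $|A|\in\{1,2\}$. There is a nonempty open subset $\Gamma_A=-\Gamma_A$ of $\{\xi\in\R^n:\xi_A=0\}$ such that, for each $\xi\in\Gamma_A$, the procedure reduces along $\Omega\xi$ to its last $|A|$ stages, with $M=M_A$.
\begin{enumerate}
\item If $|A|=1$, the reduced test accepts on a bounded interval of positive length.
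\item If $A$ is an edge of the covariance graph, the reduction is a crossing channel.
\item If $A$ is an edge and $\Phi$ is MRD with $C_n\le C_{n-1}<\sqrt3\,C_n$, the channel is clean.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix.\end{proof}

The next lemma shows that the edges supply enough directions.

\begin{lem}\label{lem:graph}
Let $n\ge3$, let $\Sigma$ be connected, and let $\theta\ne0$. There is an edge $A$ with $\theta_A\ne0$ and $(\Omega\theta)_{A^c}\ne0$, unless the covariance graph is a star with center $a$ and $\theta$ is a multiple of $\Sigma e_a$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

Together with Theorem~\ref{thm:criterion}, these lemmas give our main result.

\begin{thm}\label{thm:main}
Let $n\ge3$, and let $\Sigma$ be connected. Every regular procedure $\Phi$, and in particular MRD with any positive cutoffs, is inadmissible under total loss. More precisely, there is a procedure $\Phi^*$ such that
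\[
\E_\theta\phi_k^*=\E_\theta\phi_k\ \text{ whenever }\theta_k=0,
\qquad
\sum_{k:\theta_k\ne0}\E_\theta\phi_k^*>\sum_{k:\theta_k\ne0}\E_\theta\phi_k\ \text{ for all }\theta\ne0 .
\]
If $\Phi$ is MRD with $C_n\le C_{n-1}<\sqrt3\,C_n$, then $\Phi^*$ can be chosen so that, at every $\theta$, the set of false rejections has the same distribution under both procedures.
\end{thm}
\begin{proof}See Appendix.\end{proof}

The last condition holds for equal cutoffs. It also holds for Holm's cutoffs at level $0.05$, the last two of which are about $2.24$ and $1.96$.

\begin{remark}\upshape
If $\Sigma$ is diagonal, MRD has no size-preserving strict improvement. Indeed, let $\psi_k=\phi_k^*-\phi_k$. Equality of sizes and completeness give $\E_0(\psi_k\mid Y_{-k})=0$. Each acceptance section of $\phi_k$ is an interval \citep{GC2026a}, which here is symmetric about zero. Hence $\E_0(\psi_k\cosh Y_k)\le0$, and the power cannot increase at both $\theta=e_k$ and $\theta=-e_k$.
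\end{remark}

\begin{remark}\upshape
MRD is the known-variance form of forward selection in regression. Other selection rules can be handled in the same way. Consider the lasso \citep{Tibshirani1996}, which minimizes $\frac12(x-\vartheta)\T\Omega(x-\vartheta)+\lambda\sum_j|\vartheta_j|$ with $\lambda>0$, and reject $H_{0k}$ when $\hat\vartheta_k\ne0$. The optimality conditions keep $x-\hat\vartheta$ bounded. If $\xi$ vanishes exactly on $A$, the signs of $\hat\vartheta_{A^c}$ are therefore eventually constant along $\Omega\xi$. Minimizing over $\vartheta_{A^c}$ then leaves the lasso for $x_A$, up to a translation. For $|A|=1$ this is an interval test.

For an edge $A=\{k,l\}$, the reduced test accepts $H_{0k}$ when $|z_k-\kappa\sgn(z_l)(|z_l|-\lambda)_+|\le\lambda$, for some $\kappa\ne0$. Thus $\{|z_k|\le\lambda\}$ is a strip for $z_l$ near zero, and $H_{0l}$ is accepted near this part of the strip. For large $z_l$, the acceptance section is disjoint from the strip, and $H_{0l}$ is rejected on both. The channel is clean. The proof of Theorem~\ref{thm:main} now gives a law-preserving strict improvement of the lasso when $n\ge3$ and $\Sigma$ is connected.
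\end{remark}

\subsection{Admissibility in dimension two}

There are no channels when $n=2$, and the conclusion is reversed.

\begin{thm}\label{thm:bivariate}
Let $n=2$, and let $\Phi$ be MRD with any positive cutoffs and any positive-definite $\Sigma$. If $R(\Phi^*,\theta)\le R(\Phi,\theta)$ for all $\theta$, then $\Phi^*=\Phi$ almost everywhere. In particular, $\Phi$ is admissible under total loss.
\end{thm}
\begin{proof}See Appendix.\end{proof}

Combining the two theorems gives the following classification.

\begin{cor}\label{cor:class}
Consider two-sided MRD with positive cutoffs under total loss.
\begin{enumerate}
\item If $\Sigma$ is connected, MRD is admissible if and only if $n\le2$.
\item If some component of the covariance graph has at least three vertices, MRD is inadmissible.
\item If the cutoffs are equal, MRD is admissible if and only if every component has at most two vertices.
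\item If the cutoffs are strictly decreasing and the graph has at least two edges, MRD is inadmissible.
\end{enumerate}
\end{cor}
\begin{proof}See Appendix.\end{proof}

\begin{remark}\label{rem:fixed}\upshape
Regularity cannot simply be omitted from Theorem~\ref{thm:main}. At stage $k$, give index $k$ the score $u$ and every other index the score $-e^{-u}$. This procedure belongs to the class of \citet{GC2026a} and tests the hypotheses in a fixed order. We show in the Appendix that it is admissible for every $n$ and $\Sigma$. Their class, all of whose members are limits of Bayes rules, thus contains both admissible and inadmissible procedures whenever $n\ge3$ and $\Sigma$ is connected.
\end{remark}

\section{The Signed Procedure for One-Sided Testing}\label{sec:one}

We now test against $H_{Ak}:\theta_k>0$. In the point-null problem, the parameter space is $\Theta=[0,\infty)^n$ and $H_{0k}$ is $\theta_k=0$. In the composite-null problem, $\Theta=\R^n$ and $H_{0k}$ is $\theta_k\le0$. Total loss again counts wrong decisions. Identity \eqref{eq:gain} holds with $\iota_k(\theta)=1$ for $\theta_k>0$ and $\iota_k(\theta)=-1$ otherwise. Signed MRD uses $U_j^A$ in place of $|U_j^A|$.

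Define a \emph{one-sided channel} as before, with each strip replaced by a half-space $\{w\le\beta\}$.

\begin{lem}\label{lem:onesided}
For a one-sided channel and the one-sided signs $\iota_k$, inequality \eqref{eq:channel} holds with $|\theta_A|$ in place of $|\theta_A|^2$, under the same quantifiers as in Lemma~\ref{lem:channel}.
\end{lem}
\begin{proof}See Appendix.\end{proof}

A new difficulty is that the rays may miss some of the directions $\pm e_k$. We start the rays far from the origin, which makes their losses in those directions very small. We then cover these losses by separate perturbations that have no effect on the other coordinate axes.

\begin{thm}\label{thm:one}
Suppose that $\Omega$ has no zero entry. Signed MRD with positive cutoffs and $C_2\ne C_3$ has a strict improvement under total loss in the point-null problem if $n\ge3$, and in the composite-null problem if $n\ge4$.
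\end{thm}
\begin{proof}See Appendix.\end{proof}

The assumption on $\Omega$ holds for almost every covariance matrix. It holds for every intraclass matrix with nonzero correlation, including that of the balanced comparison of treatments with a control.

\section{Discussion}\label{sec:disc}

Under connected covariance, vector-loss admissibility of two-sided MRD carries over to total loss only when $n\le2$. From dimension three, the sum of the powers can be increased while every type I error probability stays fixed. The cause is the change from a conditional to a marginal statistic once another hypothesis has been rejected. With two hypotheses, this change takes place in a bounded region. With three or more it persists along unbounded rays, and those rays supply the improvement.

The improvements are randomized, and the gains that we guarantee are very small. We do not propose them for practical use. It would be useful to know how large a uniform gain can be. The law-preserving construction fixes every criterion that depends only on the set of false rejections. The FDR is not such a criterion, and we make no claim about it.

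Several cases remain open. Corollary~\ref{cor:class} does not decide all patterns of unequal cutoffs when $n\ge3$ and every component has at most two vertices. We do not know whether the law-preserving conclusion needs the condition on the last two cutoffs. Theorem~\ref{thm:one} does not cover precision matrices with zero entries, or composite nulls with $n=3$. Finally, Theorem~\ref{thm:criterion} gives a necessary condition for admissibility, and not a description of the minimal complete class.

\appendix
\section{Appendix}

Unless they have been fixed explicitly, $c$, $K$ and $L$ denote positive constants that may change from line to line. They never depend on $\theta$, $N$ or $\varepsilon$.

\proofof{Lemma~\ref{lem:local}}
\begin{proof}
In the coordinates $(w,v)$ we have $\theta\T z=\theta_kw+\zeta\T v$, where $\zeta=\theta_{-k}+\theta_k\kappa$. Choose a ball in $V$ with center $v_0$ and radius $2\rho$. Fix $0<\delta<\min(1,\beta-\alpha)$. In the clean case, take $\delta$ small enough for the definition to apply.

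\emph{Step 1: a gain from point masses.} Intersect $E_\pm$ with a set $\{|w|\le w_1,\ |v-v_1|<\rho\}$ and, in the clean case, with the given level set. Call the results $E'_\pm$. By countable additivity, we can choose $w_1$ and $v_1$ so that the assumed leaving or crossing property holds for $E'_\pm$. If only leaving is assumed, put $g=\one_{E'_+}-\one_{E'_-}$. Otherwise put
\[
g=l_-(v)\one_{E'_+}-l_+(v)\one_{E'_-},
\]
where $l_\pm(v)$ is the length of the section of $E'_\pm$ at $v$. In either case $g$ is bounded, compactly supported and feasible. Also $g\cdot(w-\alpha)(w-\beta)\ge0$, with strict inequality on a set of positive measure. In the crossing case, $\int g\,dw=0$ for every $v$.

Define
\[
m_\alpha(v)=\int g\,\frac{\beta-w}{\beta-\alpha}\,dw,\qquad m_\beta(v)=\int g\,\frac{w-\alpha}{\beta-\alpha}\,dw .
\]
The remainder formula for linear interpolation at $\alpha$ and $\beta$ gives
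\[
\Gamma(\theta):=\hat g(\theta)-\sum_{\gamma\in\{\alpha,\beta\}}e^{\theta_k\gamma}\hat m_\gamma(\zeta)
=\frac{\theta_k^2}{2}\iint g\,(w-\alpha)(w-\beta)\,e^{\theta_k\tilde w+\zeta\T v}\,dw\,dv,
\]
where $\tilde w$ lies in the convex hull of $\alpha$, $\beta$ and $w$. Therefore
\begin{equation}\label{eq:Gamma}
\iota_k(\theta)\Gamma(\theta)\ge c\,\theta_k^2e^{-L|\theta|}.
\end{equation}
It remains to imitate the point masses $-m_\gamma(v)$ at $w=\gamma$ by feasible functions.

\emph{Step 2: moving the masses into $V$.} Put $\Delta=v_1-v_0$, and choose $h\in(0,1]$ with $h|\Delta|\le\rho$. For $0\le i<N$, let $t_i=ih/N$ and $a_i=\prod_{j\ne i}(1-t_j)/(t_i-t_j)$. These are the Lagrange weights for extrapolation to $t=1$. They satisfy
\[
\sum_i|a_i|\le\sum_i\frac{(N/h)^{N-1}}{i!\,(N-1-i)!}=\frac{(2N/h)^{N-1}}{(N-1)!}\le B_0^N,\qquad B_0=\frac{2e}{h}.
\]
For real $s$, the interpolation remainder and the bound $(e|s|)^{N-2}/(N-2)!\le e^{e|s|}$ give
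\[
\Big|e^s-\sum_ia_ie^{t_is}\Big|\le\frac{|s|^Ne^{|s|}}{N!}\le e^{2-N}s^2e^{4|s|}.
\]
Set $q_\gamma(v)=\sum_ia_i\,m_\gamma\big(v+(1-t_i)\Delta\big)$. This function vanishes outside the chosen ball in $V$, and $\|q_\gamma\|_\infty\le KB_0^N$. Since $\hat q_\gamma(\zeta)=\hat m_\gamma(\zeta)e^{-\zeta\T\Delta}\sum_ia_ie^{t_i\zeta\T\Delta}$, we obtain
\begin{equation}\label{eq:extrap}
|\hat q_\gamma(\zeta)-\hat m_\gamma(\zeta)|\le Ke^{-N}|\theta|^2e^{L|\theta|}.
\end{equation}

\emph{Step 3: spreading the masses.} Fix bounded functions $\chi_\pm$ on $[\alpha-\delta,\beta+\delta]$ with integral zero and first moment $\pm1$, as follows. The function $\chi_+$ consists of a negative block to the left of $\alpha$ and a positive block in $[\alpha,\beta]$. The function $\chi_-$ consists of a positive block in $[\alpha,\beta]$ and a negative block to the right of $\beta$.

Let $\epsilon=\delta(eB_0)^{-N}$. For $\gamma\in\{\alpha,\beta\}$ and $\varsigma=\pm1$, let $I$ be the interval of length $\epsilon$ with endpoint $\gamma$ that lies inside $[\alpha,\beta]$ if $\varsigma=1$, and outside it if $\varsigma=-1$. Put
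\[
D_{\gamma,\varsigma}=\varsigma\epsilon^{-1}\one_I+\tfrac{\epsilon}{2}\chi,
\]
choosing $\chi\in\{\chi_+,\chi_-\}$ so that the first moment is exactly $\varsigma\gamma$. The function $s\mapsto\hat D_{\gamma,\varsigma}(s)-\varsigma e^{s\gamma}$ and its derivative vanish at zero. Its second derivative is at most $K\epsilon e^{L|s|}$ in absolute value. Hence
\begin{equation}\label{eq:spread}
|\hat D_{\gamma,\varsigma}(s)-\varsigma e^{s\gamma}|\le K\epsilon s^2e^{L|s|}.
\end{equation}

Now define
\[
f^N(w,v)=g(w,v)+\sum_{\gamma\in\{\alpha,\beta\}}|q_\gamma(v)|\,D_{\gamma,-\sgn q_\gamma(v)}(w),
\]
omitting terms with $q_\gamma(v)=0$. The sum is feasible because it vanishes unless $v\in V$. The supports lie in a fixed compact set, and $\|f^N\|_\infty\le K(eB_0^2)^N$. By \eqref{eq:extrap} and \eqref{eq:spread}, $|\hat f^N-\Gamma|\le Ke^{-N}|\theta|^2e^{L|\theta|}$. With \eqref{eq:Gamma}, this proves \eqref{eq:local}.

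In the crossing case $m_\alpha+m_\beta=0$, so $q_\alpha+q_\beta=0$. Thus $g$ and the sum are each balanced. In the clean case, each of them is also supported in a single level set of $\varphi_{-k}$, so each is cleanly balanced.
\end{proof}

\proofof{Lemma~\ref{lem:channel}}
\begin{proof}
Write $y=z+y'$, where $z=My$ is regarded as a vector supported on $A$, and $y'\in\ker M$. Then $\theta\T y=\theta_A\T z+\theta\T y'$. For $k\in A$, changing only $y_k$ changes only $z_k$. Let $Q$ be the unit ball of $\ker M$. Take the functions $f_k^N$, $k\in A$, from Lemma~\ref{lem:local}, with common constants. Set $F_k=0$ for $k\notin A$, and for $k\in A$ set
\[
F_k(y)=\sum_{m=0}^\infty e^{-am^2}f_k^{N+m^2}(z)\,\one_Q\big(y'-(b+m)d\big).
\]
For large $b$, the definition of a reduction makes every term feasible for $\phi_k$. Each term is balanced, or cleanly balanced, if $f_k^{N+m^2}$ is.

On the support of the $m$th term, $p(y)\ge c_be^{-K_1m^2}$, where $c_b>0$ and $K_1$ does not depend on $b$. Fix $a\geq1$ with $a\ge K_1+\log B+1$. Then $|F_k|/p$ is bounded, so $F$ is a perturbation.

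Let $J(\theta)$ be $\int_Qe^{\theta\T y'}dy'$ multiplied by the constant Jacobian. It lies between $ce^{-|\theta|}$ and $Ke^{|\theta|}$, and
\[
G_F(\theta)=J(\theta)e^{b\tau}\sum_{m\ge0}e^{-am^2+m\tau}\sum_{k\in A}\iota_k(\theta)\hat f_k^{N+m^2}(\theta_A).
\]
Completing the square shows that $\sum_{m\ge0}e^{-am^2+m\tau}$ lies between two positive multiples of $e^{\tau_+^2/(4a)}$. The same holds with $a+1$ in place of $a$. Hence \eqref{eq:local} gives, for some $L_1$,
\[
G_F(\theta)\ge|\theta_A|^2e^{b\tau}\Big\{c\,e^{\tau_+^2/(4a)-L_1|\theta|}-Ke^{-N}e^{\tau_+^2/(4a+4)+L_1|\theta|}\Big\},
\]
with constants independent of $b$. Considering separately whether or not $\tau_+^2\ge8a(a+1)L_1|\theta|$, we find
\[
e^{\tau_+^2/(4a+4)+L_1|\theta|}\le e^{\tau_+^2/(4a)-L_1|\theta|}+e^{(2a+1)L_1|\theta|}.
\]
Taking $N$ so large that $Ke^{-N}\le\min(c/2,\varepsilon)$ proves \eqref{eq:channel}.
\end{proof}

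\proofof{Theorem~\ref{thm:criterion}}
\begin{proof}
Fix $b$, absorb the factors $e^{b\tau}$ into the constants, and add the perturbations from Lemma~\ref{lem:channel}. There are fixed $c_0,L_0>0$ such that, for every $\varepsilon>0$, some perturbation $F$ satisfies
\begin{equation}\label{eq:sum}
G_F(\theta)\ge P(\theta)-\varepsilon|\theta|^2e^{L_0|\theta|},\qquad
P(\theta)=c_0\sum_{(A,M,d)}|\theta_A|^2e^{c_0(\theta\T d)_+^2-L_0|\theta|}.
\end{equation}
Suppose that \eqref{eq:span} holds at every nonzero point of a closed cone. By compactness of its unit vectors, there is $\delta>0$ such that each $\theta$ in the cone has a channel with $|\theta_A|\ge\delta|\theta|$ and $\theta\T d\ge\delta|\theta|$. On that cone,
\begin{equation}\label{eq:super}
P(\theta)\ge c|\theta|^2e^{c|\theta|^2-L_0|\theta|}.
\end{equation}
If there is no exceptional line, \eqref{eq:super} holds everywhere. For small $\varepsilon$ we then have $G_F(\theta)\ge c|\theta|^2$, and \eqref{eq:gain} gives a strict improvement.

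Now suppose that $\R u$ is exceptional. Changing signs if necessary, assume that $u_k>0$ and $u\T d>0$, and write $\tau=\theta\T d$. Let $\chi_+$ be the function from Step~3 of the proof of Lemma~\ref{lem:local} for the acceptance interval along $d$. Let $\chi_-$ be the corresponding function for the interval along $-d$. Each changes sign once, so integration by parts gives $\hat\chi_\pm(s)=\pm s\mu_\pm(s)$, where $\mu_\pm$ is the moment generating function of a compactly supported probability density. In the notation of the previous proof, put
\[
f^0(y)=\chi_+(z)\one_Q(y'-Td)+\chi_-(z)\one_Q(y'+Td).
\]
For large $T$, this is feasible for $\phi_k$ and cleanly balanced. Its transform is
\[
\hat f^0(\theta)=J(\theta)\,\theta_k\big\{\mu_+(\theta_k)e^{T\tau}-\mu_-(\theta_k)e^{-T\tau}\big\}.
\]
Choose $\delta>0$ so that the open cone $W=\{\theta_k\tau>0,\ |\theta_k|>\delta|\theta|,\ |\tau|>\delta|\theta|\}$ contains $\pm u$. Then fix $T$ so large that $\hat f^0(\theta)\ge c|\theta|^2e^{L_0|\theta|}$ on $W_1=W\cap\{|\theta|\ge1\}$. The expression in braces vanishes at zero, so $|\hat f^0(\theta)|\le K|\theta|^2e^{L|\theta|}$ everywhere.

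Inequality \eqref{eq:super} holds outside $W$. It also holds on the unit ball, since \eqref{eq:span} applied to the coordinate vectors shows that the sets $A$ cover all indices. Hence $|\hat f^0|\le KP$ outside $W_1$. For small $\lambda>0$ it follows that
\[
P(\theta)+\lambda\iota_k(\theta)\hat f^0(\theta)\ge c|\theta|^2e^{L_0|\theta|}\qquad(\theta\in\R^n).
\]
We add $\lambda f^0$ to $F_k$ and take $\varepsilon$ small in \eqref{eq:sum}. This again gives a strict improvement.

Finally, if $F_k$ is balanced, then $\hat F_k(\theta)=0$ whenever $\theta_k=0$. This is size preservation. Suppose that every $F_k$ is cleanly balanced. Fix $\theta$, and let $\Upsilon$ be any function of the decision vector that depends only on the decisions for the true nulls. The change in its expectation is
\[
\delta_0e^{-\theta\T\Omega\theta/2}\sum_k\int F_k(y)\big\{\Upsilon(1,\phi_{-k}(y))-\Upsilon(0,\phi_{-k}(y))\big\}e^{\theta\T y}\,dy,
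\]
where the first argument is the $k$th decision. If $\theta_k\ne0$, the expression in braces is zero. If $\theta_k=0$, the exponential does not depend on $y_k$, and the integral over $y_k$ vanishes on each level set of $\phi_{-k}$. The improvement is therefore law-preserving.
\end{proof}

\proofof{Corollary~\ref{cor:exch}}
\begin{proof}
If the conclusion fails, symmetry gives channels with $A=\{j\}^c$ and $d=\pm\Omega e_j$ for every $j$. Let $\theta\ne0$ and $\eta=\Omega\theta$. If $\eta$ has two nonzero coordinates, one of them, say $j$, satisfies $\theta_{-j}\ne0$. If $\eta$ is a multiple of $e_j$, then $\theta_{-j}\ne0$ because the correlation is nonzero. Thus \eqref{eq:span} holds, and $\Phi$ is inadmissible.
\end{proof}

\proofof{Lemma~\ref{lem:reduce}}
\begin{proof}
List $A^c$ as $j_1,\dots,j_q$, and let $A_i$ be the active set after $j_1,\dots,j_{i-1}$ have been rejected. Let $\Gamma_A$ consist of the vectors $\xi$ with $\xi_A=0$ such that, at $x=\xi$,
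\[
|U_k^{A_i}|<\lambda|U_{j_i}^{A_i}|\qquad(1\le i\le q,\ k\in A_i\setminus\{j_i\}),
\]
where $\lambda$ is the corresponding constant in (R2). This set is open and symmetric. The residuals $U^{A_i}$ depend only on $x_{A_i}$. By \eqref{eq:facts}, the set therefore contains $\sum_i\epsilon^ie_{j_i}$ for small $\epsilon>0$.

Let $\xi\in\Gamma_A$, and let $x$ range over a compact set. For large $t$, the same inequalities hold at $x+t\xi$, and $|U_{j_i}^{A_i}|\to\infty$ uniformly. By (R1) and (R2), the procedure rejects $j_1,\dots,j_q$ in this order. Its remaining decisions depend only on $x_A$, and hence only on $z=M_Ay$. This proves the reduction, and part~1 follows from (R1).

Let $A=\{k,l\}$ with $\sigma_{kl}\ne0$, and let $c_k,c_l$ be the thresholds in (R1) at stage $n-1$. When $|U_l^A|<c_l$, the procedure rejects $H_{0k}$ exactly when $|U_k^A|>c_k$. So $\{|U_k^A|\le c_k\}$ is a strip, and it is a bounded range of $z_k$. Now let $z_l$ be large, and note that $x_k=\sigma_{kk}z_k+\sigma_{kl}z_l$.

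Inside the strip, $|x_k|$ is large. The procedure does not stop at stage $n-1$, so it rejects $H_{0k}$ at that stage or the next. Points with $x_k$ near zero lie outside the strip. At these points $|U_k^A|/|U_l^A|$ is close to $|r^A_{kl}|$, so $H_{0l}$ is rejected first by (R2), and $H_{0k}$ is then accepted. Hence $\varphi_k$ crosses its strip. The same argument applies to $\varphi_l$, which proves part~2.

For part~3, rescale $z$ so that $z=U^A$, and change the sign of $z_l$ if necessary so that $r=r^A_{kl}\in(0,1)$. Put $C=C_{n-1}$ and $s=C_n\sqrt{1-r^2}$. Both hypotheses are accepted if $|z_k|,|z_l|\le C$. Otherwise, if $|z_l|>|z_k|$, then $H_{0l}$ is rejected, and $H_{0k}$ is accepted exactly when $|z_k-rz_l|\le s$. The case $|z_k|>|z_l|$ is symmetric. Since $\min(r,1-r)\le\sqrt{(1-r^2)/3}$, our assumption gives $rC<s$ or $(1-r)C<s$.

Suppose that $rC<s$. Use the strip $\{|z_k|\le C\}$, with $V$ a small neighborhood of zero. Near this part of the strip, $H_{0l}$ is accepted. At the crossing points found above, $H_{0l}$ is rejected. So the crossing is clean.

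Suppose that $(1-r)C<s$. Use the strip $\{|z_k-rz_l|\le s\}$, with $V$ an interval of large values of $z_l$. Near this part of the strip, $H_{0l}$ is rejected. Now take $z_l$ slightly below $C$. If $z_k$ is slightly above $C$, the point lies in the strip, $H_{0k}$ is rejected, and $H_{0l}$ is accepted. If $z_k$ is slightly above $-C$, both hypotheses are accepted, and the point lies outside the strip because $(1+r)C>C_n>s$. This crossing is also clean.
\end{proof}

\proofof{Lemma~\ref{lem:graph}}
\begin{proof}
Put $\eta=\Omega\theta$, and suppose that no such edge exists. Then every edge that meets $\supp\theta$ contains $\supp\eta$. There is at least one such edge, so $\eta$ has at most two nonzero coordinates.

Suppose that $\supp\eta=\{a,b\}$. Then $\{a,b\}$ is the only edge that meets $\supp\theta$, so every index in $\supp\theta$ is $a$ or $b$ and has degree one. Since the graph is connected and $n\ge3$, we may assume that $\supp\theta=\{a\}$ and that $b$ has a neighbor $j\ne a$. But then $\theta_j=\sigma_{ja}\eta_a+\sigma_{jb}\eta_b=\sigma_{jb}\eta_b\ne0$, a contradiction.

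Hence $\supp\eta=\{a\}$, and $\theta$ is a multiple of $\Sigma e_a$. Its support contains every neighbor of $a$. Every edge at such a neighbor must contain $a$, so the graph is a star with center $a$.
\end{proof}

\proofof{Theorem~\ref{thm:main}}
\begin{proof}
For each edge $A$, choose a basis of $\{\xi:\xi_A=0\}$ from $\Gamma_A$. Use the channels along $\pm\Omega\xi$ for the vectors $\xi$ in this basis. Since $\theta\T\Omega\xi=(\Omega\theta)\T\xi$, Lemma~\ref{lem:graph} gives \eqref{eq:span}, except possibly on the line through $u=\Sigma e_a$ when the graph is a star with center $a$.

In that case $u$ has no zero coordinate. Choose $k\ne a$ and $\xi\in\Gamma_{\{k\}}$ with $\xi_a\ne0$. Then $d=\Omega\xi$ satisfies $u\T d=\xi_a\ne0$, and part~1 of Lemma~\ref{lem:reduce} applies along $\pm d$. The result follows from Theorem~\ref{thm:criterion} and parts~2 and~3 of that lemma.
\end{proof}

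\proofof{Theorem~\ref{thm:bivariate}}
\begin{proof}
We begin with an observation valid for every $n$. Suppose that $R(\Phi^*,\cdot)\le R(\Phi,\cdot)$. Put $\psi_k=\phi_k^*-\phi_k$ and $g_k(\theta)=\int\psi_ke^{\theta\T y}p\,dy$. Comparing risks at parameters with support $S$ and using continuity gives
\begin{equation}\label{eq:label}
\sum_{k\in S}g_k(\theta)\ge\sum_{k\notin S}g_k(\theta)\qquad\text{whenever }\supp\theta\subseteq S .
\end{equation}

Now let $n=2$. Rescale so that $\omega_{11}=\omega_{22}=1$, and put $r=\omega_{12}$ and $s=C_2\sqrt{1-r^2}$. Let $\{k,l\}=\{1,2\}$. MRD accepts both hypotheses on $[-C_1,C_1]^2$. If $|y_l|>\max(C_1,|y_k|)$, it rejects $H_{0l}$, and it accepts $H_{0k}$ exactly when $|y_k-ry_l|\le s$. In particular, $\phi_k=\one\{|y_k-ry_l|>s\}$ outside a bounded set.

\emph{Step 1: $\psi$ has compact support.} Write $w=y_k-ry_l$, so that $\theta\T y=\theta_kw+\zeta y_l$ with $\zeta=\theta_l+r\theta_k$. Choose $\varsigma=\pm1$ with $\varsigma\theta_k\le0$, and put
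\[
D(w)=e^{\theta_kw}+a_1e^{\varsigma w}-a_0,\qquad a_1=\frac{\sinh(|\theta_k|s)}{\sinh s},\qquad a_0=e^{\theta_ks}+a_1e^{\varsigma s}.
\]
The function $D$ is convex and vanishes at $\pm s$. Hence $\psi_kD(w)\le0$ outside a fixed bounded set. Multiplying by $e^{\zeta y_l}p$ and integrating gives
\[
g_k(\theta)\le Ke^{L|\theta|}-a_1g_k(\theta')+a_0g_k(\theta''),\qquad
\theta'=\zeta e_l+\varsigma(e_k-re_l),\quad\theta''=\zeta e_l .
\]
By \eqref{eq:label}, $-g_k(\theta')\le g_l(\theta')$ and $g_k(\theta'')\le g_l(\theta'')$. Define
\[
m(t)=1+\max_{\{k,l\}=\{1,2\}}\ \sup\big\{\max(g_l(\theta),0):|\theta_l|\le t,\ |\theta_k|\le1\big\}.
\]
We have shown that
\begin{equation}\label{eq:contract}
g_k(\theta)\le Ke^{L|\theta|}\,m\big(|\theta_l+r\theta_k|+1\big).
\end{equation}
Taking $|\theta_k|\le t$ and $|\theta_l|\le1$ gives $m(t)\le Ke^{Lt}m(|r|t+2)$. Since $|r|<1$, iteration yields $m(t)\le Ke^{Lt}$ with new constants. By \eqref{eq:contract} and $g_k\ge-g_l$, we conclude that $|g_k(\theta)|\le Ke^{L|\theta|}$ for all $\theta$.

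The integral $\int\psi_k(\cosh w-\cosh s)e^{\zeta y_l}p\,dy$ is a linear combination of three values of $g_k$, so it is $O(e^{L|\zeta|})$. Its integrand is nonpositive outside a bounded set. Letting $\zeta\to\pm\infty$ shows that $\psi_k=0$ for large $|y_l|$. It follows that $\psi_k\le0$ outside a bounded set. The bound $g_k\ge-Ke^{L|\theta|}$ now shows that $\psi_k$ has compact support.

\emph{Step 2: a family of affine functions.} Let $\mathcal K$ be the support of the measure $(|\psi_1|+|\psi_2|)p\,dy$. Suppose that $t=\max_{\mathcal K}\|y\|_\infty>C_1$. For each side $\{\varsigma y_l=t\}$ of the square $[-t,t]^2$, where $\varsigma=\pm1$, now write $w=\varsigma(y_k-ry_l)$. On the triangle $\{|y_k|\le\varsigma y_l\le t\}$ we have $-(1+r)t\le w\le(1-r)t$. For small $\epsilon>0$, attach to this side the following functions and labels:
\[
\begin{array}{lll}
\varsigma y_l, & \text{label }\{l\}; & \\
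\varsigma y_l+\epsilon(w-s), & \text{label }\{1,2\}, & \text{included only if }(1-r)t>s;\\
\varsigma y_l+\epsilon(-w-s), & \text{label }\{1,2\}, & \text{included only if }(1+r)t>s.
\end{array}
\]
For small $\epsilon$ these functions are distinct. Let $\Lambda$ be their maximum over all four sides. We claim that each boundary point of the square has a neighborhood in which, for all small $\epsilon$, the following hold.
\begin{itemize}
\item[(i)] At almost every point of the square, the rejection set of MRD is the label of the largest function.
\item[(ii)] At every point, either at most two functions attain $\Lambda$, or all that do have label $\{1,2\}$.
\end{itemize}
Near a boundary point that is not a vertex, only the functions of one side can be largest. The first of them is largest exactly when $|w|\le s$, and all three cannot tie. This gives (i) and (ii).

At a vertex, the two adjacent sides have the same value $w_0\in\{(1-r)t,-(1+r)t\}$ of $w$. If $|w_0|>s$, then MRD rejects both hypotheses nearby, and on each adjacent side a function with label $\{1,2\}$ exceeds $\varsigma y_l$. If $|w_0|\le s$, the function corresponding to the sign of $w_0$ has been omitted, and the one corresponding to the opposite sign is below $\varsigma y_l$. Only $|y_1|$ and $|y_2|$ then compete. In each adjacent triangle we have $|w|\le|w_0|\le s$ near the vertex, so MRD rejects only the hypothesis with the larger coordinate. This proves the claim.

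As $\epsilon\to0$, the maximizers of $\Lambda$ on $\mathcal K$ approach the boundary of the square. By compactness, we can fix $\epsilon$ so that (i) and (ii) hold near every maximizer.

\emph{Step 3: a contradiction.} For a function $\ell$ in the family, let $\iota_{k\ell}=1$ if its label contains $k$, and $\iota_{k\ell}=-1$ otherwise. Each label contains the support of the slope of its function. Applying \eqref{eq:label} to positive multiples of these slopes gives
\begin{equation}\label{eq:peel}
\int\sum_k\psi_k\sum_\ell\iota_{k\ell}e^{\lambda\ell(y)}\,p\,dy\ge0\qquad(\lambda>0).
\end{equation}
Let $\bar\Lambda=\max_{\mathcal K}\Lambda$. Cover the maximizers by finitely many small open balls centered at maximizers. In each ball, call a function \emph{leading} if it equals $\bar\Lambda$ at the center. Choose the balls and $\delta>0$ so that (i) holds in each ball, the other functions are at most $\bar\Lambda-2\delta$ there, and the leading ones exceed them throughout the ball. Decrease $\delta$ so that $\Lambda\le\bar\Lambda-2\delta$ on the rest of $\mathcal K$. Assign each point of the cover to one ball.

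Discarding the rest of $\mathcal K$ and all nonleading terms changes the integral in \eqref{eq:peel} by $O(e^{\lambda(\bar\Lambda-2\delta)})$. By (ii), each remaining sum over $\ell$ has the sign of its largest term. By (i), its product with $\psi_k$ is therefore nonpositive. On the set $\{\Lambda>\bar\Lambda-\delta\}$, the absolute value of this sum, divided by $e^{\lambda(\bar\Lambda-\delta)}$, tends to infinity almost everywhere as $\lambda\to\infty$. This open set meets $\mathcal K$, so it has positive measure under $(|\psi_1|+|\psi_2|)p\,dy$. Fatou's lemma now contradicts \eqref{eq:peel}.

Thus $\mathcal K\subseteq[-C_1,C_1]^2$, where $\psi_1,\psi_2\ge0$. Taking $\theta=0$ and $S=\emptyset$ in \eqref{eq:label} gives $\psi=0$.
\end{proof}

\proofof{Corollary~\ref{cor:class}}
\begin{proof}
For $n=1$, rescale so that $\Sigma=1$. Inequality \eqref{eq:label} gives $\E_0[\psi(\cosh Y-\cosh C_1)]\ge0$. The integrand is nonpositive, so $\psi=0$. Part~1 follows from this and Theorems~\ref{thm:main} and~\ref{thm:bivariate}.

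Let $B$ be a union of components. Consider the event that all first-stage residuals outside $B$ are below $\min_tC_t$ in absolute value. It has positive probability and is independent of $X_B$. On this event no hypothesis outside $B$ is rejected, and the decisions in $B$ are those of MRD for $X_B$ with cutoffs $C_1,\dots,C_{|B|}$. Any improvement of the latter procedure, used on this event, improves the full procedure. This proves part~2.

With equal cutoffs, MRD acts separately on each component. Suppose that every component has at most two vertices and that $R(\Phi^*,\cdot)\le R(\Phi,\cdot)$. Let $B$ be a component, and let $\supp\theta\subseteq S\subseteq B$. Adding \eqref{eq:label} for $S$ and for $S\cup B^c$ cancels all terms outside $B$. So $\E_0(\phi_B^*\mid X_B)$ has no larger risk than $\phi_B$ in the problem for $X_B$. By Theorem~\ref{thm:bivariate} and the case $n=1$, it equals $\phi_B$. Since $\phi_B$ is nonrandomized, $\phi_B^*=\phi_B$. Together with part~2, this proves part~3.

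For part~4, the argument for part~2 lets us assume that $n=4$ and that the graph consists of two disjoint edges. If $A=\{k,l\}$ is not an edge, the reduced test of Lemma~\ref{lem:reduce} accepts on $\{|U_k^A|\le C_3\}$ for small $z_l$, and on $\{|U_k^A|\le C_4\}$ for large $z_l$. Since $C_3\ne C_4$, every pair gives channels. Let $\theta\ne0$. As no vertex is isolated, $\theta$ and $\Omega\theta$ cannot both be multiples of the same $e_k$. Hence there are $k\ne j$ with $\theta_k\ne0$ and $(\Omega\theta)_j\ne0$. A pair containing $k$ but not $j$ gives \eqref{eq:span}, and Theorem~\ref{thm:criterion} applies.
\end{proof}

\proofof{the assertion in Remark~\ref{rem:fixed}}
\begin{proof}
Write $U_k=U_k^{\{k,\dots,n\}}$, so that $\phi_k=\prod_{j\le k}\one\{|U_j|>C_j\}$. By \eqref{eq:MA}, $U_k$ is a positive multiple of $y_k$ plus a linear function of $y_{<k}=(y_1,\dots,y_{k-1})$. Suppose that $R(\Phi^*,\cdot)\le R(\Phi,\cdot)$ and, inductively, that $\psi_j=0$ for $j<k$.

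Let $\theta$ be supported on $\{1,\dots,k\}$. Adding \eqref{eq:label} for sets $S$ that contain all or none of the indices above $k$ shows that $g_k(\theta)\ge0$, with equality if $\theta_k=0$. Thus $g_k$ and $\partial_kg_k$ vanish at such $\theta$ when $\theta_k=0$, and $\partial_k^2g_k(0)\ge0$. By completeness,
\[
\E_0(\psi_k\mid Y_{<k})=\E_0(\psi_kY_k\mid Y_{<k})=0,
\]
and therefore $\E_0[\psi_k(U_k^2-C_k^2)]\ge0$. On the event that the procedure has stopped before stage $k$, we have $\psi_k\ge0$, so $\psi_k=0$ there. Elsewhere $\psi_k(U_k^2-C_k^2)\le0$. Hence $\psi_k=0$.
\end{proof}

\proofof{Lemma~\ref{lem:onesided}}
\begin{proof}
We repeat the proof of Lemma~\ref{lem:local} with the single edge $w=\beta$. Take $g=\one_{E'_+}-\one_{E'_-}$ and $m_\beta(v)=\int g\,dw$. Then $g\cdot(w-\beta)\ge0$, and
\[
\Gamma(\theta)=\hat g(\theta)-e^{\theta_k\beta}\hat m_\beta(\zeta)=\theta_k\iint g\,(w-\beta)e^{\theta_k\tilde w+\zeta\T v}\,dw\,dv .
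\]
So $\iota_k\Gamma\ge c|\theta_k|e^{-L|\theta|}$. Step~2 is unchanged. In Step~3, take $D_{\beta,\varsigma}=\varsigma\epsilon^{-1}\one_I$, with $I$ to the left of $\beta$ if $\varsigma=1$ and to the right if $\varsigma=-1$. The bound in \eqref{eq:spread} becomes $K\epsilon|s|e^{L|s|}$. After increasing $L$, we obtain \eqref{eq:local} with $|\theta_k|$ and $|\theta|$ in place of their squares. The proof of Lemma~\ref{lem:channel} then applies with the same replacement.
\end{proof}

\proofof{Theorem~\ref{thm:one}}
\begin{proof}
Rescale so that $\omega_{jj}=1$ for all $j$. The first-stage residuals are then the coordinates of $y$. Write $\eta=\Omega\theta$.

\emph{Step 1: channels.} Let $A=\{k,l\}$, let $j\notin A$, and let $I$ be the set of remaining indices. For positive numbers $\lambda_i$, put
\[
d=\Omega e_j-\sum_{i\in I}\lambda_ie_i,\qquad My=y_A-\Omega_{Aj}y_j,\qquad \tau=\theta\T d=\eta_j-\sum_{i\in I}\lambda_i\theta_i .
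\]
Far along $d$, hypothesis $j$ is rejected first. By \eqref{eq:MA}, the later residuals of indices in $I$ tend to $-\infty$, while those in $A$ depend only on $My$. So the procedure reduces to bivariate signed MRD with cutoffs $C_2$ and $C_3$.

Let $u_k,u_l$ be the two stage-two residuals, with correlation $r$. If $u_l<C_2$, then $H_{0k}$ is accepted exactly when $u_k\le C_2$. If $u_l$ is large, it is accepted exactly when $u_k\le ru_l+C_3\sqrt{1-r^2}$. These half-spaces differ because $C_2\ne C_3$. Hence we have a one-sided channel.

No nonzero $\theta$ satisfies both $\theta\ge0$ and $\eta\le0$, since $\theta\T\eta>0$. So there is $\delta\in(0,1/2)$ such that every unit vector $\theta\in\Theta$ has an index $i$ with
\begin{equation}\label{eq:index}
\eta_i\ge\delta\quad\text{or}\quad\theta_i\le-\delta .
\end{equation}
The second case occurs only in the composite problem, where $n\ge4$. Take all the channels above in which every $\lambda_i$ equals $\delta/(2n)$, except that at most one may equal $1+\|\Omega\|/\delta$. This family is finite. If \eqref{eq:index} holds for $i$, then every index other than $i$ lies in the set $A$ of a channel with $\tau\ge\delta/2$. To see this, take $j=i$ and only small weights in the first case. In the second case, put $i$ in $I$ and give it the large weight.

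It follows that \eqref{eq:span} holds at every $\theta\in\Theta$ with at least two nonzero coordinates. At $\theta=\varsigma e_k$, with $\varsigma=\pm1$, a channel with $k\in A$ has $\tau=\varsigma\omega_{jk}$. So \eqref{eq:span} can fail only in the \emph{exceptional} directions $u=\varsigma e_k\in\Theta$ for which $\varsigma\omega_{jk}<0$ for all $j\ne k$. Here we use the assumption that $\Omega$ has no zero entry. There is at most one exceptional direction for each $k$.

\emph{Step 2: a perturbation for each exceptional direction.} Let $u=\varsigma e_k$ be exceptional, and fix distinct $i,j\ne k$. Choose $T$, then $T'$, then $T''$ sufficiently large. Define four points $y^{\mu\nu}$, $\mu,\nu\in\{0,1\}$, as follows. Coordinate $i$ equals $T$ if $\mu=1$, and coordinate $j$ equals $T$ if $\nu=1$. Every other coordinate except the $k$th equals $-T'$. The $k$th coordinates are
\[
\big(y_k^{00},y_k^{10},y_k^{01},y_k^{11}\big)=
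\begin{cases}(C_1/2,\ 0,\ 0,\ -T''),&\varsigma=1,\\ (2C_1,\ 3C_1,\ 3C_1,\ T''),&\varsigma=-1.\end{cases}
\]
Near $y^{00}$ and $y^{11}$, hypothesis $k$ is accepted if $\varsigma=1$ and rejected if $\varsigma=-1$. Near $y^{10}$, hypothesis $i$ is rejected first. The next residual of $k$ is then a positive multiple of $y_k-\omega_{ik}y_i$, which is large and has sign $\varsigma$. All other active residuals are very negative. So $H_{0k}$ is rejected if $\varsigma=1$ and accepted if $\varsigma=-1$. The same holds near $y^{01}$.

Consequently, if $Q_0$ is a small cube centered at zero,
\[
f_u(y)=\varsigma\sum_{\mu,\nu}(-1)^{\mu+\nu}\one_{Q_0}(y-y^{\mu\nu})
\]
is feasible for $\phi_k$. Write $G_u=\iota_k\hat f_u$ for its gain. The alternating signs make $\hat f_u$ vanish on every coordinate axis except the $k$th. Hence
\begin{equation}\label{eq:axes}
|G_u(\theta)|\le K|\theta_{-m}|e^{L|\theta|}\qquad\text{for every }m\ne k .
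\end{equation}
In the direction $u$, the term with $\mu=\nu=0$ dominates. So there are an open cone $W_u$ containing $u$ and a number $\rho>0$ such that
\begin{equation}\label{eq:shield}
G_u(\theta)\ge e^{-3C_1|\theta|}\qquad(\theta\in W_u,\ |\theta|\ge\rho).
\end{equation}
Shrink $W_u$ so that its unit vectors satisfy \eqref{eq:index} with $i=k$, and so that $\tau\le-c|\theta|$ on $W_u$ for every channel with $k\in A$.

\emph{Step 3: combining the perturbations.} By Lemma~\ref{lem:onesided}, the channels together give a gain of at least $P-\varepsilon P'$, where
\[
P=c\sum_{(A,M,d)}|\theta_A|e^{b\tau+c\tau_+^2-L|\theta|},\qquad P'=\sum_{(A,M,d)}|\theta_A|e^{b\tau+L|\theta|},
\]
and $c,L$ do not depend on $b$. Fix $b$ so large that, on each $W_u$, the channels with $k\in A$ contribute at most $Ke^{-3C_1|\theta|}$ to $P'$. From now on, constants may depend on $b$.

On $W_u\cap\Theta$, the remaining channels contribute at most $K|\theta_{-k}|e^{L|\theta|}$ to $P'$. By \eqref{eq:axes}, the same bound holds for $|G_{u'}|$ when $u'\ne u$. Step~1 gives $P\ge c|\theta_{-k}|e^{c|\theta|^2-L|\theta|}$ there. Thus
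\begin{equation}\label{eq:inside}
\sum_{u'\ne u}|G_{u'}|\le KP,\qquad P'\le K\big(P+e^{-3C_1|\theta|}\big)\qquad\text{on }W_u\cap\Theta .
\end{equation}
Let $\Theta_0$ be the part of $\Theta$ outside all the sets $W_u\cap\{|\theta|\ge\rho\}$. As in \eqref{eq:super}, $P\ge c|\theta|e^{c|\theta|^2-L|\theta|}$ on $\Theta_0$. On the bounded part of $\Theta_0$, this uses the fact that the pairs $A$ cover all indices. Therefore
\begin{equation}\label{eq:outside}
P'+\sum_u|G_u|\le KP\qquad\text{on }\Theta_0 .
\end{equation}
Add $\lambda f_u$ to the appropriate component of the perturbation for each exceptional $u$. Choose first $\lambda>0$ and then $\varepsilon>0$ small. By \eqref{eq:shield}, \eqref{eq:inside} and \eqref{eq:outside}, the lower bound $P+\lambda\sum_uG_u-\varepsilon P'$ for the total gain is positive on $\Theta\setminus\{0\}$, and it is zero at the origin. Identity \eqref{eq:gain} completes the proof.
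\end{proof}

\end{document}
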